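\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\MS}{\mathbf{MS}\mathrm{MMD}}
\newcommand{\MSbar}{\overline{\mathbf{MS}\mathrm{MMD}}}
\newcommand{\cond}[1]{\textup{\textbf{(#1)}}}

\title{A short proof of contraction for distributional value gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobolev Bellman operator of Debes and Tuytelaars updates the joint law of a
return and its action-gradient. They proved that it contracts in Wasserstein
distance and in max-sliced Maximum Mean Discrepancy (MMD). We give a short proof
of both statements, with the same constants, and of the uniqueness of the fixed
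point. The analytic core of the original argument is a scaling inequality for
the multiquadric kernel, which is derived there and in later work from an
integral representation of the square root. We replace this derivation by
Pythagoras' theorem: the gap in the inequality is itself a squared MMD, in one
more dimension. Each contraction bound then takes a few lines, and no Bernstein
functions, reproducing kernel Hilbert spaces or measurable selections of
couplings are needed.
\end{abstract}

\section{Introduction}

In continuous control, a critic guides the policy through its action-gradient.
When the environment is stochastic, both the return and its gradient are random.
\citet{dt26a} learn their joint law by iterating a \emph{Sobolev Bellman
operator}, and their main theoretical result is that this operator is a
contraction. \emph{Their proof has two technical ingredients:}
\begin{itemize}
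\item \textbf{Scaling.} Shrinking two laws by a factor $\lambda\le1$ shrinks
their squared multiquadric MMD by at least the same factor. They write the kernel
as a singular integral of Gaussian kernels, justify an exchange of integrals and
compare the resulting weights. The more recent treatment of \citet{dt26c} goes
through Schoenberg's theorem and L\'evy--Khintchine representations.
\item \textbf{Mixing.} A bound that holds for each transition must survive
averaging over transitions. For Wasserstein distance they glue couplings, which
are assumed to be measurably selectable. For MMD they prove convexity in a
reproducing kernel Hilbert space (RKHS), transfer it to conditionally positive
definite kernels, and transfer it again to the max-sliced distance.
\end{itemize}

\paragraph{Paper contributions}
Our main observation removes the analysis from the first ingredient. Put two
copies of $\sigma=\mu-\nu$, with opposite signs, on parallel lines at a suitable
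distance $\ell$. With $S_\lambda(y)=\lambda y$ and $\|\cdot\|$ the multiquadric
MMD norm, expanding the square gives
\[
\lambda\|\sigma\|^2-\|(S_\lambda)_\#\sigma\|^2
=\tfrac{\lambda}{2}\,\|\sigma\otimes(\delta_0-\delta_\ell)\|^2\;\ge\;0 .
\]
The scaling inequality thus follows from the nonnegativity of a squared MMD. That
nonnegativity is classical, and we reprove it by the same device, so no result
about kernels is imported. For the second ingredient, we test the backup against
a fixed function before averaging, so that only real numbers are averaged. These
arguments and two lemmas cover the contraction and fixed-point results for which
\citet{dt26a} use thirteen lemmas.

\section{Background}

\subsection{Notation}
States $s\in\mathcal S\subset\R^n$ and actions $a\in\mathcal A\subset\R^m$ are
grouped as $x=(s,a)$, and $\gamma\in(0,1)$ is the discount. One variable
$\varepsilon$ collects the noise of a step. It determines the reward
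$r(x;\varepsilon)$ and the next pair $x'=(s',a')$, where $s'=f(x;\varepsilon)$
and $a'=\pi(s';\varepsilon)$. Vector norms $|\cdot|$ are Euclidean, matrix norms
are operator norms, and $f_a,f_s,\pi_s$ are Jacobians.

We keep the following standing assumptions of \citet[Appendix~C.1]{dt26a}. The
maps $r,f,\pi$ are measurable, and $C^1$ for fixed noise, with
$\|f_a\|\le L_{f,a}$, $\|f_s\|\le L_{f,s}$ and $\|\pi_s\|\le L_\pi$. The return
\[
Z^\pi(x;\varepsilon_0,\varepsilon_1,\dots)=\sum_{t\ge0}\gamma^t r(x_t;\varepsilon_t),
\qquad x_0=x,
\]
driven by i.i.d.\ noise, is well defined and $C^1$ in $x$. This last assumption
is used only for the fixed point.

\subsection{Distances between laws}
\textbf{Wasserstein distance.}\quad For $p\in[1,\infty)$, $W_p^p(\mu,\nu)$ is the
infimum of $\E|Y-Y'|^p$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$.
Kantorovich duality \citep[Theorem~1.3]{villani03} states that, for Borel
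probability measures on $\R^d$,
\begin{equation}\label{eq:dual}
W_p^p(\mu,\nu)=\sup_{\varphi,\psi}\Big(\int\varphi\,d\mu-\int\psi\,d\nu\Big),
\end{equation}
where $\varphi,\psi$ are bounded and continuous with
$\varphi(y)-\psi(y')\le|y-y'|^p$ for all $y,y'$.

\medskip\noindent
\textbf{MMD.}\quad For a symmetric measurable kernel $k$ and finite signed
measures $\sigma,\tau$ of total mass zero, put
\[
\langle\sigma,\tau\rangle_k=\iint k(y,y')\,\sigma(dy)\,\tau(dy'),\qquad
\|\sigma\|_k^2=\langle\sigma,\sigma\rangle_k,\qquad
\MMD_k(\mu,\nu)=\|\mu-\nu\|_k .
\]
Whenever we use $\MMD_k$, we take it to be well defined. This means two things.
First, $k$ is integrable against $(\mu+\nu)^{\otimes2}$ for the laws being
compared. Second, $\langle\sigma,\sigma\rangle_k\ge0$, that is, $k$ is
conditionally positive definite (CPD). In particular, the Cauchy--Schwarz
inequality holds for $\langle\cdot,\cdot\rangle_k$. For the multiquadric kernel
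\[
k_h(y,y')=-\sqrt{1+h^2|y-y'|^2},\qquad h>0,
\]
finite first moments give the first property and Lemma~\ref{lem:pos} gives the
second.

\medskip\noindent
\textbf{Max-sliced MMD.}\quad For a kernel $k$ on $\R$ and
$P_\theta(y)=\theta^\top y$, let
\[
\MS_k(\mu,\nu)=\sup_{|\theta|=1}\big\|(P_\theta)_\#(\mu-\nu)\big\|_k .
\]
A \emph{field} is a measurable family of laws $x\mapsto\eta(x)$. For either
distance $D$, we write $\bar D(\eta_1,\eta_2)=\sup_xD(\eta_1(x),\eta_2(x))$.

\section{The Sobolev Bellman operator}

Let $H=(Z,\partial_aZ)\in\R^{1+m}$ and $G=\partial_sZ\in\R^n$, and let primes
denote evaluation at $x'$. Differentiating $Z=r+\gamma Z'$ with respect to $a$
gives
\begin{equation}\label{eq:chain}
H=b+AH'+NG',\qquad
b=\begin{pmatrix}r\\ \partial_ar\end{pmatrix},\quad
A=\gamma\begin{pmatrix}1&0\\0&f_a^\top\pi_s^\top\end{pmatrix},\quad
N=\gamma\begin{pmatrix}0\\ f_a^\top\end{pmatrix}.
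\end{equation}
The coefficients depend on $(x,\varepsilon)$. We write $M=[\,A\ \ N\,]$.

The update needs $G'$, which the law of $H'$ does not record. Every field $\eta$
on $\R^{1+m}$ therefore comes with a \emph{lift} $\tilde\eta$, a field on
$\R^{1+m}\times\R^n$ with first marginal $\eta$. In \citet{dt26a} the lift is the
law of $(H,G)$ under the critic's parametrization, also written
$\mathcal J_x(\eta(x))$. Our proofs do not depend on how it is produced. The
action-gradient operator $T=T_\pi^{S_a}$ is
\begin{equation}\label{eq:T}
(T\eta)(x)=\E_\varepsilon\big[(T_\varepsilon\eta)(x)\big],\qquad
(T_\varepsilon\eta)(x)=(y\mapsto b+My)_\#\,\tilde\eta(x').
\end{equation}
We denote by $\eta^\pi$ and $\tilde\eta^\pi$ the laws of $H$ and $(H,G)$ for the
true return $Z^\pi$.

\section{Theoretical results}

We state Theorems~1 and~2 of \citet{dt26a} in their precise forms, which are
Theorems~4 and~6 of that paper. The complete proofs are in
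Appendices~\ref{app:W}--\ref{app:fp}.

\begin{theorem}[Contraction in Wasserstein distance]\label{thm:W}
Let $p\in[1,\infty)$, and let $\eta_1,\eta_2$ be fields with the following
property.
\begin{itemize}
\item[\cond{C}] For every $x$ there is a coupling of
$(H_1,G_1)\sim\tilde\eta_1(x)$ and $(H_2,G_2)\sim\tilde\eta_2(x)$ with
\[
\|H_1-H_2\|_{L^p}=W_p(\eta_1(x),\eta_2(x)),\qquad
\|G_1-G_2\|_{L^p}\le L_{\mathcal D_s}\|H_1-H_2\|_{L^p}.
\]
\end{itemize}
Then, with $\kappa=\max\{1,L_{f,a}L_\pi\}+L_{f,a}L_{\mathcal D_s}$,
\[
\boxed{\;\bar W_p(T\eta_1,T\eta_2)\le\gamma\kappa\,\bar W_p(\eta_1,\eta_2).\;}
\]
\end{theorem}

\begin{theorem}[Contraction in max-sliced MMD]\label{thm:MMD}
Suppose that $\bar L:=\sup_{x,\varepsilon}\|M\|\le1$, and that the kernel $k$ on
$\R$ and the fields $\eta_1,\eta_2$ satisfy the following.
\begin{itemize}
\item[\cond{T}] $\MMD_k$ is unchanged when both laws undergo the same translation.
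\item[\cond{S}] For a nondecreasing $c:[0,1]\to[0,\infty)$, all
$\lambda\in[0,1]$ and all $\mu,\nu$,
\[
\|(S_\lambda)_\#(\mu-\nu)\|_k\le c(\lambda)\,\|\mu-\nu\|_k .
\]
\item[\cond{L}] For every $x$,
$\MS_k(\tilde\eta_1(x),\tilde\eta_2(x))\le L_{\mathrm{aug}}\,\MS_k(\eta_1(x),\eta_2(x))$.
\end{itemize}
Then
\[
\boxed{\;\MSbar_k(T\eta_1,T\eta_2)\le L_{\mathrm{aug}}\,c(\bar L)\,\MSbar_k(\eta_1,\eta_2).\;}
\]
The multiquadric kernel satisfies \cond{T} and \cond{S} with
$c(\lambda)=\sqrt\lambda$, and its MMD vanishes only between equal laws.
\end{theorem}

The original statement also assumes mixture convexity of $\MMD_k$. Our proof
does not need this hypothesis.

\begin{corollary}[Unique fixed point]\label{cor:fp}
We have $T\eta^\pi=\eta^\pi$. Let $\bar D$ and $q$ be the distance and the factor
in either theorem, and suppose $q<1$. Let $\mathcal E$ be a $T$-invariant set of
fields containing $\eta^\pi$, with lift $\tilde\eta^\pi$, on which $\bar D$ is
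finite and the hypotheses of that theorem hold. Then
\[
\boxed{\;\bar D(T^j\eta,\eta^\pi)\le q^j\,\bar D(\eta,\eta^\pi)
\qquad(\eta\in\mathcal E,\ j\ge0).\;}
\]
Moreover, $\eta^\pi$ is the only fixed point in $\mathcal E$, provided in the MMD
case that $\MMD_k$ vanishes only between equal laws.
\end{corollary}

\paragraph{Interpretation of the factor.}
The main text of \citet{dt26a} abbreviates the factor in Theorem~\ref{thm:MMD} as
$\gamma\kappa$ and refers to the appendix for its value,
$L_{\mathrm{aug}}c(\bar L)$. For the multiquadric kernel this is of order
$\sqrt\gamma$, and that order cannot be improved. Take $r=0$, $f_a=0$, and the
constant critics $Z_1=0$ and $Z_2=R$. Then $\bar L=\gamma$ and
$L_{\mathrm{aug}}=1$, and one backup multiplies the squared distance by
\[
\frac{\sqrt{1+h^2\gamma^2R^2}-1}{\sqrt{1+h^2R^2}-1}\;\longrightarrow\;\gamma
\qquad(R\to\infty).
\]

\paragraph{The complete operator.}
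The same proofs apply to the operator that also bootstraps $\partial_sZ$. See
Appendix~\ref{app:fp}.

\section{Related works}

\textbf{Distributional RL}\quad
Wasserstein contraction of the distributional Bellman operator is due to
\citet{bdm17}, and was extended to vector rewards by \citet{zhang21}. Duality is
a standard way to handle mixtures, and \citet{kuang26} use it for the scalar
Bellman operator in proving a lemma that they credit to earlier work. The Sobolev
operator and the theorems above belong to \citet{dt26a}. From their proof we keep
three elementary steps: the Minkowski estimate, the renormalization of the slicing
direction $M^\top\theta$, and the identification of the fixed point.
\citet{dt26b} extend max-sliced contraction to general base divergences, in a
theorem that takes scale contraction and mixture convexity as hypotheses.

\medskip\noindent
\textbf{Contraction under MMD}\quad
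\citet{nguyen21} treated homogeneous kernels. Our mixing step amounts to testing
against the witness function of \citet{gretton12}. The multiquadric scaling
inequality is due to \citet{kl23}. We have not examined their original proof, and
our comparison concerns the derivations in \citet{dt26a,dt26c}. The latter
characterizes contraction by the CPD property of a difference kernel, here
$\lambda k_h(y,y')-k_h(\lambda y,\lambda y')$, and checks this property on the
L\'evy density of a Bernstein function. That method covers many kernels. For the
multiquadric, Lemma~\ref{lem:scale} makes the check unnecessary, because the
quadratic form of the difference kernel is a multiple of that of $k_h$ itself,
one dimension higher.

\medskip\noindent
\textbf{Radial kernels}\quad
Positivity of the multiquadric form is classical
\citep{schoenberg38,micchelli86}, as is the energy distance computation in Step~1
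of Lemma~\ref{lem:pos} \citep{szekely13}. Placing copies of a configuration in
extra orthogonal directions is also an old device. It appears in elementary
proofs of Schoenberg's theorem on completely monotone functions
(\citealp{ww75}; \citealp[Chapter~7]{wendland05}). What we add is the observation
that this device gives the Bellman scaling inequality directly, with no
representation theorem in between.

\section{Conclusion, limitations and future work}

Sobolev contraction follows from Minkowski's inequality and duality in the
Wasserstein case, and from Cauchy--Schwarz and Pythagoras in the max-sliced case.
The constants are those of \citet{dt26a}, so their trade-off between smoothness
and horizon is unchanged.

We also inherit their modelling assumptions, namely the differentiability of the
true return and the lifting conditions \cond{C} and \cond{L}. As usual for a
supremum metric, uniqueness holds among fields at finite distance from one
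another. It would be useful to identify classes of critics for which the lifting
conditions can be verified.

\appendix

\section{Results with Wasserstein}\label{app:W}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Fix $x$ and a pair $\varphi,\psi$ as in \eqref{eq:dual}. For a fixed
$\varepsilon$, take the coupling \cond{C} at $x'$ and set $U_i=b+AH_i+NG_i$, which
has law $(T_\varepsilon\eta_i)(x)$. Since $\|A\|\le\gamma\max\{1,L_{f,a}L_\pi\}$
and $\|N\|\le\gamma L_{f,a}$, Minkowski's inequality gives
\[
\|U_1-U_2\|_{L^p}\le\big(\|A\|+L_{\mathcal D_s}\|N\|\big)\|H_1-H_2\|_{L^p}
\le\gamma\kappa\,\bar W_p(\eta_1,\eta_2)=:\Delta .
\]
Hence
\[
\int\varphi\,d(T_\varepsilon\eta_1)(x)-\int\psi\,d(T_\varepsilon\eta_2)(x)
=\E\big[\varphi(U_1)-\psi(U_2)\big]\le\Delta^p .
\]
The left side is bounded and measurable in $\varepsilon$, however the couplings
were chosen. Average it over $\varepsilon$, then take the supremum over
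$\varphi,\psi$ and $x$.
\end{proof}

Duality serves only to avoid selecting the couplings measurably. If such a
selection is granted, as in \citet{dt26a}, one can average the $p$th power of the
first display and stop there.

\section{Results with max-sliced MMD}\label{app:MMD}

In both lemmas, $\sigma$ is a finite signed measure on $\R^d$ with total mass
zero and $\int|y|\,d|\sigma|<\infty$. The first lemma is the classical fact that
the multiquadric MMD is a distance. \citet{dt26a} quote it, and we prove it to
keep the argument self-contained.

\begin{lemma}[Positivity]\label{lem:pos}
In every dimension, $\langle\sigma,\sigma\rangle_{k_h}\ge0$. For $d=1$, equality
forces $\sigma=0$.
\end{lemma}

\begin{proof}
For $u\ge0$ let $Q_\sigma(u)=-\iint\sqrt{u+|y-y'|^2}\,\sigma(dy)\,\sigma(dy')$.
This function is continuous, and
$\langle\sigma,\sigma\rangle_{k_h}=h\,Q_\sigma(h^{-2})$.

\medskip\noindent\textbf{Step 1: $u=0$.}
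On the line, $|y-y'|=\int(\mathbf 1_{y\le z}-\mathbf 1_{y'\le z})^2\,dz$. As
$\sigma$ has mass zero, only the cross term survives integration, so
\begin{equation}\label{eq:energy}
Q_\sigma(0)=2\int\sigma\big((-\infty,z]\big)^2\,dz\;\ge\;0 .
\end{equation}
In $\R^d$, $|y|$ is a fixed positive multiple of the average of $|P_\theta(y)|$
over unit vectors $\theta$. Applying \eqref{eq:energy} to each
$(P_\theta)_\#\sigma$ gives $Q_\sigma(0)\ge0$ in every dimension.

\medskip\noindent\textbf{Step 2: $u>0$.}
Let $v_i=\sqrt{u/2}\,e_i\in\R^K$, so that $|v_i|^2=u/2$ and $|v_i-v_j|^2=u$ for
$i\ne j$. For $t\in\R$, apply Step~1 to
$\tau=\sigma\otimes\big(\frac1K\sum_{i=1}^K\delta_{v_i}-t\delta_0\big)$ on
$\R^{d+K}$. By Pythagoras,
\[
0\le Q_\tau(0)=\big(1-\tfrac1K\big)Q_\sigma(u)-2t\,Q_\sigma(u/2)
+\big(t^2+\tfrac1K\big)Q_\sigma(0).
\]
Let $K\to\infty$. The choice $t=0$ gives $Q_\sigma(u)\ge0$. If $Q_\sigma(u)=0$,
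small $t$ of either sign give $Q_\sigma(u/2)=0$. Iteration and continuity then
give $Q_\sigma(0)=0$, which for $d=1$ means $\sigma=0$ by \eqref{eq:energy}.
\end{proof}

\begin{lemma}[Scaling]\label{lem:scale}
For every $\lambda\in[0,1]$,
\[
\boxed{\;\|(S_\lambda)_\#\sigma\|_{k_h}^2\le\lambda\,\|\sigma\|_{k_h}^2.\;}
\]
\end{lemma}

\begin{proof}
For $\lambda=0$ both sides vanish. Otherwise choose $\ell\ge0$ with
$1+h^2\ell^2=\lambda^{-2}$. In $\R^{d+1}$,
\[
k_h\big((y,0),(y',\ell)\big)=-\sqrt{\lambda^{-2}+h^2|y-y'|^2}
=\lambda^{-1}k_h(\lambda y,\lambda y').
\]
By Lemma~\ref{lem:pos} in dimension $d+1$,
\[
0\le\|\sigma\otimes\delta_0-\sigma\otimes\delta_\ell\|_{k_h}^2
=2\|\sigma\|_{k_h}^2-2\lambda^{-1}\|(S_\lambda)_\#\sigma\|_{k_h}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MMD}]
The kernel $k_h$ depends only on $y-y'$, so it satisfies \cond{T}. The other
claims about it are Lemmas~\ref{lem:pos} and~\ref{lem:scale}.

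Now let $k$ be any kernel as in the theorem. Fix $x$ and a unit vector $\theta$,
and set
\[
\mu_i=(P_\theta)_\#(T\eta_i)(x),\qquad \sigma=\mu_1-\mu_2,\qquad
\sigma_\varepsilon=(P_\theta)_\#\big((T_\varepsilon\eta_1)(x)-(T_\varepsilon\eta_2)(x)\big).
\]
For a fixed $\varepsilon$, write $M^\top\theta=\lambda\theta'$ with $|\theta'|=1$
and $0\le\lambda\le\bar L$. Then
$P_\theta(b+My)=\theta^\top b+\lambda P_{\theta'}(y)$, so \cond{T}, \cond{S} and
\cond{L} give
\[
\|\sigma_\varepsilon\|_k
\le c(\lambda)\,\big\|(P_{\theta'})_\#\big(\tilde\eta_1(x')-\tilde\eta_2(x')\big)\big\|_k
\le L_{\mathrm{aug}}\,c(\bar L)\,\MSbar_k(\eta_1,\eta_2)=:\Delta .
\]
By \eqref{eq:T}, $\sigma=\E_\varepsilon\sigma_\varepsilon$. Since $k$ is
integrable against $(\mu_1+\mu_2)^{\otimes2}$, Fubini's theorem applies, and
Cauchy--Schwarz yields
\[
\|\sigma\|_k^2=\E_\varepsilon\langle\sigma,\sigma_\varepsilon\rangle_k
\le\|\sigma\|_k\,\Delta .
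\]
Thus $\|\sigma\|_k\le\Delta$. Take the supremum over $\theta$ and $x$.
\end{proof}

\section{Fixed point and complete operator}\label{app:fp}

\begin{proof}[Proof of Corollary~\ref{cor:fp}]
The series defining the return satisfies
\[
Z^\pi(x;\varepsilon_0,\varepsilon_1,\dots)
=r(x;\varepsilon_0)+\gamma Z^\pi(x';\varepsilon_1,\varepsilon_2,\dots).
\]
Differentiating gives \eqref{eq:chain}, where $(H',G')$ has law
$\tilde\eta^\pi(x')$ conditionally on $\varepsilon_0$. Hence
$T\eta^\pi=\eta^\pi$, and applying the contraction bound $j$ times gives the rate.

If $\eta\in\mathcal E$ is fixed, then
$\bar D(\eta,\eta^\pi)\le q\,\bar D(\eta,\eta^\pi)<\infty$, so
$\bar D(\eta,\eta^\pi)=0$. For $W_p$ this means $\eta=\eta^\pi$. For $\MS_k$ it
means that $\eta(x)$ and $\eta^\pi(x)$ have the same one-dimensional projections
for every $x$. They then have the same characteristic function, so they are equal.
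\end{proof}

\paragraph{The complete operator.}
This operator acts on laws of $(Z,\partial_aZ,\partial_sZ)$. It has the form
\eqref{eq:T} with $\tilde\eta=\eta$, $b=(r,\partial_ar,\partial_sr)$ and a square
matrix $M$. For any such $M$, the proofs above apply with $A=M$ and no variable
$G$. Condition \cond{C} is met by an optimal coupling, and \cond{L} holds with
$L_{\mathrm{aug}}=1$. The factors are therefore $\bar L=\sup\|M\|$ for $\bar W_p$
and, when $\bar L\le1$, $c(\bar L)$ for $\MSbar_k$. These are Theorems~3 and~5 of
\citet{dt26a}.

The chain rule gives
\[
M=\gamma\begin{pmatrix}
1&0&0\\
0&f_a^\top\pi_s^\top&f_a^\top\\
0&f_s^\top\pi_s^\top&f_s^\top
\end{pmatrix},
\]
and with this matrix the proof of Corollary~\ref{cor:fp} also carries over.
Separating the diagonal blocks from the off-diagonal ones yields
\[
\bar L\le\gamma\big(\max\{1,L_{f,a}L_\pi,L_{f,s}\}+\max\{L_{f,s}L_\pi,L_{f,a}\}\big).
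\]
The matrix printed in \citet[Appendix~C.6]{dt26a} has $0$ in place of the block
$f_a^\top$ in position $(2,3)$. For that matrix the second maximum becomes
$L_{f,s}L_\pi$, which recovers their constant $\kappa_{\mathrm{full}}$. The block
is required by \eqref{eq:chain}, but its omission does not affect
Theorems~\ref{thm:W} and~\ref{thm:MMD}.

\end{document}
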